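# Exact Bayesian Averaging over Linear Gaussian Causal Models with Feedback of Limited Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Bayesian averaging over causal graphs has relied on acyclicity. We lift this requirement for linear Gaussian models without latent confounders. Feedback is measured by a width $t$, which is 0 for DAGs and 2 for graphs with disjoint cycles. Consider $d$ variables, an even number $n$ of observations, the standard conjugate prior for each equation, and any modular prior on the graphs of width at most $t\ge1$. We draw exact samples from the joint posterior of the graph and all causal effects in expected time $3^d d^{O(t\sqrt d)}n^{O(t^2)}$. For $n$ polynomial in $d$ and $t=o(\sqrt d/\log d)$, this is $3^{d+o(d)}$.

The range of $t$ is nearly optimal. If $t/\sqrt d\to\infty$, then under the randomized exponential time hypothesis no $2^{O(d)}$-time algorithm can even approximate an ancestor probability for all modular priors. For disjoint cycles, we compute all parent set and ancestor probabilities deterministically in time $3^d(nd)^{O(1)}$. We also determine the large-sample support of the posterior for almost all parameters of any graph with positive prior probability.

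## Introduction

When the causal graph is unknown, much of the uncertainty about a causal effect is uncertainty about the graph. The IDA method handles part of it by listing the effects in one estimated equivalence class of DAGs (Maathuis, Kalisch, and Bühlmann 2009). Pensar et al. (2020) average over all DAGs instead. Building on Tian and He (2009), they compute all parent set and ancestor probabilities in time $O(3^dd)$. Related work gives exact DAG samplers (Talvitie, Vuoksenmaa, and Koivisto 2019; Harviainen and Koivisto 2024), lowers the base for summation to 2.985 (Koivisto and Röyskö 2020), and samples effects from the joint posterior of the DAG and its coefficients (Viinikka et al. 2020).

Many systems of interest, such as signalling networks and markets, contain feedback. Pensar et al. close by asking how the modeling and computation should be done in larger model spaces, including those with cycles. Ignoring feedback is not safe. We give a six-variable system in which the DAG posterior becomes certain that a true cause is an effect of its own target.

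Methods for cyclic models include constraint-based search (Richardson 1996; Rantanen, Hyttinen, and Järvisalo 2020), estimation from experiments (Hyttinen, Eberhardt, and Hoyer 2012), and local or continuous score optimization (Améndola et al. 2020; Ghassami et al. 2020; Khorasani et al. 2026). Bayesian treatments use Laplace approximations (Mooij and Heskes 2013) or Markov chains, for a known graph (Waggoner and Zha 2003) or an unknown one (Lee, Wong, and Ni 2026). We know of no earlier single-exponential algorithm for exact averaging or sampling over a class of such models with arbitrarily long cycles.

The obstacle is that the likelihood contains the $n$th power of a determinant, which couples all equations in a strongly connected component. There are thus no node-wise scores to sum. We overcome this with two observations:

1. Across a cut with $t$ frontier nodes, the coupling is carried by one polynomial with $n^{O(t^2)}$ coefficients, and this polynomial is updated linearly. Hence we can integrate over coefficients and sum over graphs in the same pass.
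2. The pass counts a graph several times, but strong connectivity lets us keep the multiplicity small enough to remove by rejection.

The result is an exact sampler that costs $3^{d+o(d)}$ for polynomial sample sizes and widths up to nearly $\sqrt d$ (Theorem 2). A conditional lower bound shows that, for general modular priors, single-exponential time ends at width $\sqrt d$ (Theorem 9).

## Preliminaries

A *graph* $G$ on $V=\{1,\dots,d\}$ is given by parent sets $G_v\subseteq V\setminus\{v\}$. Cycles, including two-cycles, are allowed. We write $i\rightsquigarrow j$ if a directed path leads from $i$ to $j$. A *component* is a strongly connected component, and it is a *sink* if no edge leaves it.

Let $K$ be a component. The *family* of $v\in K$ is $F_v=\{v\}\cup(G_v\cap K)$. For $A\subseteq K$, put $F(A)=\bigcup_{v\in A}F_v$ and define the *frontier*
$$\partial A=F(A)\cap F(K\setminus A).$$
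The width of a linear order of $K$ is the largest size of the frontier of a prefix. We let $\mathcal G_t$ be the set of graphs of *width* at most $t$, that is, those in which every component has an order of width at most $t$.

Thus $\mathcal G_0$ consists of the DAGs, and $\mathcal G_d$ of all graphs. The class $\mathcal G_2$ contains every graph whose cycles are node-disjoint. Edges between components are never restricted. Sorting the families along a path decomposition shows that the width of $K$ exceeds the pathwidth of the moral graph of $G[K]$ by at most one. Moralized components of treewidth $k$ therefore have width $O(k\log d)$ (Bodlaender 1998).

A *linear Gaussian model* on $G$ is the system
$$Wx=e,\qquad e\sim\mathrm N(0,I),$$
where $W$ is invertible, $W_{vv}>0$, and the row $W_v$ vanishes outside $G_v\cup\{v\}$. The edge $u\to v$ has coefficient $-W_{vu}/W_{vv}$, and $x$ has precision matrix $\Lambda=W^\top W$. An intervention on $x_i$ replaces equation $i$. Column $i$ of $W^{-1}$ solves the other equations with zero errors, so the causal effect of $x_i$ on $x_j$ is
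$$\theta_{ij}=(W^{-1})_{ji}\big/(W^{-1})_{ii}.\tag{1}$$
For almost all $W$, this is defined, and it is nonzero exactly when $i\rightsquigarrow j$.

The data $D$ are $n$ independent observations, forming the rows of a matrix $\mathbf X$. Our algorithms assume that $n\ge2$ is even. Otherwise one observation can be set aside.

## A Bayesian Posterior for Causal Effects under Feedback

### The Posterior When the Graph Is Known

Fix an integer $\alpha\ge1$. Given $G$, let the free entries of $W$ be independent, with
$$W_{vv}^2\sim\chi^2_{\alpha+|G_v|},\qquad W_{vu}\sim\mathrm N(0,1)\quad(u\in G_v).\tag{2}$$
On DAGs this is the zero-mean prior of Geiger and Heckerman (2002) with an identity scale matrix.

The likelihood is proportional to $\det(W)^n\prod_v\exp(-\|\mathbf XW_v^\top\|^2/2)$. We collect the local factors into the measures
$$\mu_{v,S}(dW_v)=q_v(S)\,\exp(-\|\mathbf XW_v^\top\|^2/2)\;p(dW_v\mid G_v=S),$$
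where the numbers $q_v(S)\ge0$ will define the graph prior. The posterior of $W$ is proportional to $\det(W)^n\prod_v\mu_{v,G_v}(dW_v)$. Since $W$ is block triangular with one block per component, this measure has total mass
$$w(G)=\prod_Kw_K(G),\qquad w_K(G)=\int\det(W_{KK})^n\prod_{v\in K}\mu_{v,G_v}(dW_v).\tag{3}$$

Under $\mu_{v,S}$, the entry $W_{vv}$ is a scaled chi variable. Given $W_{vv}$, the other entries are Gaussian, with a fixed covariance and a mean proportional to $W_{vv}$. Hence the usual Gaussian recurrence gives all degree-$n$ moments of any $k$ entries in $n^{O(k)}d^{O(1)}$ operations. We call these the *local moments*.

For example, if $K$ is a single cycle and $v^-$ precedes $v$ on it, the binomial theorem gives
$$w_K(G)=\sum_{k=0}^n(-1)^k\binom nk\prod_{v\in K}\int W_{vv}^{\,n-k}(-W_{vv^-})^k\,d\mu_{v,G_v}.$$

### The Posterior When the Graph Is Unknown

We take a *modular* prior, $p(G)\propto\prod_vq_v(G_v)$ on $\mathcal G_t$. The uniform prior is a special case. Then $p(G\mid D)\propto w(G)$ on $\mathcal G_t$. The posterior of $\theta_{ij}$ is the law of (1) under the joint posterior of $(G,W)$.

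To describe its limit, let $\mathcal V_G$ be the smallest real algebraic set containing all precision matrices of models on $G$. Call two graphs *equivalent* if these sets coincide. Equivalent graphs entail the same polynomial constraints, and in particular the same conditional independences. For a true model $(G^*,W^*)$, let $\mathcal E$ consist of the models $(G,W)$ such that $p(G)>0$, $G$ is equivalent to $G^*$, and $W^\top W=W^{*\top}W^*$.

**Theorem 1.** *Let $p(G^*)>0$. For Lebesgue-almost every $W^*$ on $G^*$, the posterior of $(G,W)$ almost surely converges weakly, as $n\to\infty$, to a distribution with support $\mathcal E$. The posterior of $\theta_{ij}$ converges to a distribution whose support is the closure of the set of values of $\theta_{ij}$ on $\mathcal E$.*

In particular, if the effect is constant on $\mathcal E$, its posterior concentrates at the true value.

*Proof.* We start with the argument of Doob (1949). Under the joint law of the model and an infinite sample, $\Lambda$ is almost surely a function of the sample, and the sample depends on the model only through $\Lambda$. By martingale convergence, the posterior tends weakly to $p(\cdot\mid\Lambda)$. The prior (2) has a positive density, so this holds for almost every $W^*$.

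If $\mathcal V_G\not\subseteq\mathcal V_{G'}$, then the matrices $W$ on $G$ with $W^\top W\in\mathcal V_{G'}$ satisfy a nonzero polynomial equation and form a null set. So $\mathcal V_G$ is almost surely the smallest of the finitely many sets $\mathcal V_{G'}$ that contain $\Lambda$. It is thus determined by $\Lambda$, and the limit is concentrated on the closed set $\mathcal E$.

Conversely, let $G$ be equivalent to $G^*$, with $p(G)>0$. Write $\phi_G$ for the map $W\mapsto W^\top W$ on the models of $G$. The set $\mathcal V_{G^*}$ is irreducible. By the semialgebraic Sard theorem (Bochnak, Coste, and Roy 1998), removing a proper algebraic subset from it leaves a manifold $\mathcal M$ over which $\phi_G$ and $\phi_{G^*}$ are submersions. The removed set has a null preimage under both maps.

Take a ball $\mathcal B$ from a countable base for the parameter space of $G$. Let $\mathcal N$ consist of the points $\Lambda\in\phi_G(\mathcal B)\cap\mathcal M$ with $p(\{G\}\times\mathcal B\mid\Lambda)=0$. Then $\mathcal B\cap\phi_G^{-1}(\mathcal N)$ is null. A submersion is locally a coordinate projection, so Fubini's theorem shows first that $\mathcal N$ is null in $\mathcal M$, and then that $\phi_{G^*}^{-1}(\mathcal N)$ is null. For $W^*$ outside these countably many null sets, every ball that meets $\mathcal E$ has positive limiting mass.

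The last claim follows because (1) is continuous on an open set of prior probability one. ∎

## Exact Sampling and Summation

As in earlier work, we count operations on real numbers. A uniform or Gaussian random variate has unit cost.

**Theorem 2.** *Let $t\ge1$ and let $n\ge2$ be even. For the prior (2) and any modular prior on $\mathcal G_t$, given by its weights $q_v(S)$, an exact sample from $p(G,W\mid D)$ can be drawn in expected time*
$$3^d\,d^{O(t\sqrt d)}\,n^{O(t^2)}.$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\varepsilon^{-2}\log(d/\delta))$ samples give the posterior distribution functions of all effects $\theta_{ij}$ to within $\varepsilon$, with probability at least $1-\delta$. For disjoint cycles, the probabilities computed by Pensar et al. need no sampling.

**Theorem 3.** *Let $n\ge2$ be even. For the prior (2) and any modular prior on the graphs with node-disjoint cycles, all parent set and ancestor posterior probabilities can be computed deterministically in time $3^d(nd)^{O(1)}$.*

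Several ingredients have precedents. Inclusion–exclusion over sink components goes back to Robinson (1973). Korhonen and Parviainen (2013) optimize over DAGs of bounded treewidth in single-exponential time. Kangas, Niinimäki, and Koivisto (2015) sample decomposable graphs through their decompositions and correct for the multiplicity. The integral (3) is a hyperdeterminant whose order grows with $n$. Cifuentes and Parrilo (2016) evaluate sparse hyperdeterminants along tree decompositions, but treating the $n$ determinants separately in that way would take time exponential in $n$.

### The Algorithm—Proof of Theorem 2

We first treat a fixed graph.

**Lemma 4.** *Given an order of $K$ of width at most $t$ and the local moments, $w_K(G)$ can be computed in time $d\,n^{O(t^2)}$.*

*Proof.* We maintain a set $A\subseteq K$ of *placed* nodes and a set $O\subseteq K$ of *open* nodes, with $F(A)\subseteq A\cup O$. Form a square matrix $\mathbf M$ indexed by $A\cup O$. For $u\in A$, row $u$ is the restriction of $W_u$. For $u\in O\setminus A$, row $u$ has an indeterminate $y_{uc}$ in each column $c\in O$ and zeros elsewhere. Define
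$$\Psi(y)=\int\det(\mathbf M)^n\prod_{u\in A}\mu_{u,G_u}(dW_u).$$
This polynomial is homogeneous of degree $n$ in each indeterminate row, so it has at most $(n+1)^{|O|^2}$ coefficients. It equals 1 when $A=O=\emptyset$, and $w_K(G)$ when $A=K$ and $O=\emptyset$. Three operations lead from the first state to the last.

- **Open** a node $c\notin A\cup O$. The placed rows vanish in column $c$. Use row $c$ to clear this column in the other indeterminate rows, and expand along it. The new polynomial is
$$y_{cc}^{\,n}\;\Psi\Big(\big(y_{uu'}-y_{uc}\,y_{cu'}/y_{cc}\big)_{u\in O\setminus A,\;u'\in O}\Big).$$
- **Place** a node $v\in O\setminus A$ with $F_v\subseteq O$. Set $y_{vc}=0$ for $c\notin F_v$, and replace each remaining monomial in row $v$ by the corresponding local moment.
- **Close** a node $c\in O\cap A$. Set $y_{uc}=0$ for all $u$, and remove $c$ from $O$.

For each $v$ in order, open the nodes of $F_v$ that are not yet open, place $v$, and close the nodes of $F_v$ that occur in no later family. After each such step, $O=\partial A$. Every node $u$ belongs to its own family $F_u$, so during the step from $A$ to $A\cup\{v\}$ we have
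$$O\subseteq\partial A\cup F_v\subseteq\partial A\cup\partial(A\cup\{v\})\cup\{v\}.$$
Hence $|O|\le2t+1$, and each operation takes time $n^{O(t^2)}$ by direct expansion. ∎

Note that $|F_v|\le2t+1$. Note also that all three operations are linear in $\Psi$, and that placing is linear in the local moments. The proof applies to any row measures with finite moments, including point masses.

**Lemma 5.** *Given $G$ with $w(G)>0$ and an order of width at most $t$ for each component, an exact sample from $p(W\mid G,D)$ can be drawn in expected time $d^{O(t)}n^{O(t^2)}$.*

*Proof.* Draw the rows one at a time, replacing the measure of each drawn row by a point mass. Let $v\in K$ be next, and let $z$ be the restriction of $W_v$ to $F_v$. The conditional law of $W_v$ is proportional to $Q(z)\,\mu_{v,G_v}(dW_v)$, where $Q(z)$ is the value of $w_K$ with row $v$ also fixed. Thus $Q$ is a nonnegative form of degree $n$, and Lemma 4 evaluates both $Q(z)$ and $\int Q\,d\mu_{v,G_v}$.

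The entries outside $F_v$ are Gaussian given $z$, so it suffices to draw $z$. Drop the condition $z_v>0$ and restore it at the end by replacing $z$ with $-z$ if needed. After a linear change of variables, the density is proportional to $|h(y)|\,e^{-\|y\|^2/2}$. Here $h$ is a form of degree $m=n+\alpha+|G_v|-1$ in $k=|F_v|$ variables. So $\|y\|^2\sim\chi^2_{m+k}$, and the direction of $y$ is independent of $\|y\|$, with density proportional to $|h|$ on the unit sphere.

Let $\mathbb E$ denote the uniform average on the sphere, and let $N\le(m+1)^{2t}$ be the dimension of the space of these forms. For an orthonormal basis $(h_l)$ of this space, $\sum_lh_l^2$ is invariant under orthogonal maps, so it equals $N$ on the sphere. By the Cauchy–Schwarz inequality,
$$\max h^2\le N\,\mathbb Eh^2\le N\max|h|\cdot\mathbb E|h|,$$
and thus $|h|\le N\,\mathbb E|h|$. Moreover, $\mathbb E|h|$ is an explicit multiple of $\int Q\,d\mu_{v,G_v}$. Propose a uniform direction $u$ and accept it with probability $|h(u)|/(N\,\mathbb E|h|)$. The expected number of proposals is $N$. ∎

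It remains to draw $G$. Summing over all pairs of a graph and an order could count a graph superexponentially many times, so we thin out the orders.

Fix an integer $b\ge1$. Cut an order of $K$ into consecutive *blocks* of $b$ nodes, the last possibly shorter. Call the order *reduced* if it has width at most $t$ and no rearrangement within one block gives a lexicographically smaller order of width at most $t$. Let $r_K(G)$ be the number of reduced orders of $K$, and put $r(G)=\prod_Kr_K(G)$. Clearly $r(G)=0$ outside $\mathcal G_t$.

**Lemma 6.** *If $G\in\mathcal G_t$, then $1\le r(G)\le(d^2+1)^{td/b}$.*

*Proof.* The lexicographically first order of width at most $t$ is reduced, which gives the lower bound.

The frontier of a prefix depends only on its set of nodes, so the blocks can be rearranged independently. A reduced order is therefore determined by the assignment of nodes to blocks. If there is one block, the assignment is unique.

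Otherwise, let $X$ be the union of the frontiers at the cuts between blocks, so that $|X|\le t|K|/b$. If an edge $u\to v$ in $K$ joins different blocks, then $u\in F_u\cap F_v$, and hence $u\in X$. By strong connectivity, $X$ is nonempty and every node has a directed path to $X$. Up to and including its first node in $X$, such a path stays in one block.

Consequently, the set $X$ and the block numbers of its members determine the whole assignment. There are at most $(d^2+1)^{t|K|/b}$ choices for these. Multiply over the components. ∎

For disjoint sets $U$ and $K\neq\emptyset$, let $c(U,K)$ be the sum of $r_K(G)\,w_K(G)$ over all choices of parent sets $G_v\subseteq U\cup K$, $v\in K$, that make $K$ strongly connected. Put $c(U,\emptyset)=0$.

**Lemma 7.** *All values $c(U,K)$ can be computed in time $3^dd^{O(tb)}n^{O(t^2)}$.*

*Proof.* Fix $U$. We run the sweep of Lemma 4 inside $V\setminus U$, choosing the graph along the way. Start from $A=O=\emptyset$. A *move* chooses

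- a node $v\notin A$;
- a family $F_v\ni v$ that avoids the closed nodes $A\setminus O$;
- a set of nodes to close, contained in $F_v\cap(A\cup\{v\})$, such that at most $t$ nodes remain open.

A run ends when no node remains open. There are $d^{O(t)}$ possible moves, since $F_v$ lies in the union of $\{v\}$ and the old and new open sets.

In a completed run, each node is closed exactly at the last family that contains it. Hence the open sets between moves are the frontiers. In a strongly connected graph, every nonempty proper prefix has a nonempty frontier. So each pair of a strongly connected graph on a set $K\subseteq V\setminus U$ and an order of width at most $t$ arises from exactly one run. Two tests discard the unwanted runs.

*Strong connectivity.* To *bypass* a node $c$ is to delete it and add an edge $u\to u'$ whenever $u\to c\to u'$ and $u\ne u'$. A graph with at least two nodes is strongly connected if and only if $c$ has a parent and a child, and bypassing $c$ leaves a strongly connected graph.

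Keep a graph $H$ on the open nodes. When placing $v$, add the edges from $F_v\setminus\{v\}$ to $v$. When closing $c$, all edges at $c$ are already in $H$. Unless $c$ is the last node closed in the run, require it to have a parent and a child in $H$, and bypass it.

*Reducedness.* Record the frontier $\partial A_0$ at the start of the current block, and the nodes and families chosen since then. When the block $B$ is complete, we know $\partial(A_0\cup B)$. For every $B'\subseteq B$,
$$\partial(A_0\cup B')=\big(\partial A_0\cup F(B')\big)\cap\big(\partial(A_0\cup B)\cup F(B\setminus B')\big).$$
So we can check all rearrangements of $B$ in time $d^{O(b)}$, and then clear the record.

A *state* consists of $A$, $O$, $H$, and the record. There are $2^{d-|U|}2^{t^2}d^{O(tb)}$ states. For each, store the sum of the polynomials $\Psi$ over the partial runs that reach it. When placing $v$, use the local moments summed over all parent sets $P\cup(F_v\setminus\{v\})$ with $P\subseteq U$.

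By linearity, the stored sums can be updated by the operations of Lemma 4, in increasing order of $|A|$. The final state with $A=K$ holds $c(U,K)$. The summed moments for all $U$ are obtained directly in time $3^d(nd)^{O(t)}$. Finally, $\sum_U2^{d-|U|}=3^d$. ∎

Let $f(U)$ be the sum of $r(G)\,w(G)$ over all graphs $G$ on $U$. For $J$ disjoint from $U$, let
$$s(U,J)=\sum_{\mathcal P}(-1)^{|\mathcal P|}\prod_{K\in\mathcal P}c(U,K),$$
where $\mathcal P$ runs over the set partitions of $J$. In particular, $s(U,\emptyset)=1$.

**Lemma 8.** *We have $f(\emptyset)=1$ and, for nonempty $U$,*
$$\sum_{J\subseteq U}f(U\setminus J)\,s(U\setminus J,J)=0.\tag{4}$$
*Given $c$, all values of $f$ can be computed in time $3^dd^{O(1)}$.*

*Proof.* Expanding (4) gives one term for each graph $G$ on $U$ and each set $\mathcal P$ of its sink components. The term is $(-1)^{|\mathcal P|}r(G)\,w(G)$. Every such graph has a sink component, so its terms cancel.

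Let $c(U,\cdot)^{*k}$ be the $k$-fold subset convolution. Then $s(U,\cdot)=\sum_{k=0}^d(-1)^kc(U,\cdot)^{*k}/k!$. One subset convolution on $m$ elements takes time $O(2^mm^2)$ (Björklund et al. 2007). Summing over $U$ and solving (4) by increasing $|U|$ gives the bound. ∎

**Algorithm 1.** Sampling a model from the posterior.

1. Set $b=\lceil\sqrt d\rceil$.
2. Decide the $d(d-1)$ possible edges one at a time. For each of the two alternatives, set to zero the weights $q_v(S)$ that contradict it or an earlier decision, and compute $f(V)$. Choose in proportion to the two values.
3. Compute $r(G)$ for the resulting graph. Accept $G$ with probability $1/r(G)$. On rejection, restore the weights and repeat step 2.
4. Draw $W$ by Lemma 5 and return $(G,W)$.

Step 2 produces $G$ with probability proportional to $r(G)\,w(G)$. The accepted graph thus has probability proportional to $w(G)$ on $\mathcal G_t$, as required. Counting the runs of Lemma 7 with the families fixed gives $r(G)$, and also the orders needed in step 4.

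By Lemma 6, the expected number of rounds is $d^{O(t\sqrt d)}$. By Lemmas 7 and 8, a round takes time $3^dd^{O(t\sqrt d)}n^{O(t^2)}$. This proves Theorem 2. ∎

Sampling $G$ does not depend on unlimited precision. Suppose the inputs are rationals of $L$ bits. Each $w(G)$ is a signed sum of at most $(d!)^n$ products of $d$ local moments, and the moments are bounded by $2^{\mathrm{poly}(n,d,L)}$. A nonzero $w(G)$ is at least $2^{-\mathrm{poly}(n,d,L)}$, as seen by integrating near a small multiple of the identity. So we may round the moments to polynomially many bits and compute exactly thereafter, changing the law of $G$ by at most $2^{-d}$ in total variation.

### Disjoint Cycles—Proof of Theorem 3

The cycles of $G$ are node-disjoint exactly when $|F_v|\le2$ for all $v$. Impose this condition in Lemma 7, with $t=2$ and $b=1$. Now $r_K(G)$ depends only on $|K|$, so we divide it out of $c(U,K)$. Then $f(V)$ is the normalizing constant $\sum_Gw(G)$.

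The total weight of the graphs with $G_i=S$ is $q_i(S)\,\partial f(V)/\partial q_i(S)$. Reverse differentiation gives all these derivatives at a constant-factor overhead (Baur and Strassen 1983).

For $U\ni j$, let $f_{ij}(U)$ be the total weight of the graphs on $U$ with $i\rightsquigarrow j$. We claim that
$$\sum_{J\subseteq U\setminus\{j\}}f_{ij}(U\setminus J)\,s(U\setminus J,J)=[i\in U]\sum_{J\subseteq U\setminus\{j\}}f(U\setminus J)\,s(U\setminus J,J).$$
Indeed, deleting sink components that avoid $j$ does not change the ancestors of $j$. After cancellation as in Lemma 8, both sums retain only the graphs whose sole sink component contains $j$. In these graphs, every other node of $U$ is an ancestor of $j$, which proves the claim. The identity yields $f_{ij}(V)$ in time $O(3^d)$ per pair. ∎

## A Lower Bound for Wide Feedback

The randomized exponential time hypothesis (ETH) rules out bounded-error algorithms that decide 3-SAT on $N$ variables in time $2^{o(N)}$. By sparsification (Impagliazzo, Paturi, and Zane 2001) and the standard splitting of variables, this extends to formulas in which each clause has at most three variables and each variable occurs at most three times.

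**Theorem 9.** *Assume the randomized ETH. Consider estimating $p(i\rightsquigarrow j\mid D)$ to within $1/3$, with success probability $2/3$, under the prior (2). The input consists of $n=4d^{16}$ observations and arbitrary modular weights $q_v(S)$, all rationals of $d^{O(1)}$ bits.*

*(a) If all graphs are allowed, no algorithm runs in time $2^{o(d^2)}$.*

*(b) If the graphs are restricted to $\mathcal G_{t(d)}$, where $t$ is computable in polynomial time and $t(d)/\sqrt d\to\infty$, no algorithm runs in time $2^{O(d)}$.*

*Proof.* We encode a formula on $N$ variables with $O(\sqrt N)$ nodes, by a grouping of the kind used by Cygan et al. (2017).

*Grouping.* Let $k=\lceil\sqrt N\rceil$. Each variable shares a clause with at most six others. Color the variables greedily with seven colors, and split the color classes into at most $k+7$ groups of size at most $k$. No clause has two variables in one group.

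Say that two clauses conflict if they meet a common variable group. Each clause conflicts with at most $9k$ others, so the clauses split into at most $9k+1$ conflict-free groups. A variable group and a clause group now share at most one literal occurrence.

*The prior.* The *core* $C$ has one node per group and a further node $j$. Each $v\in C$ has a private parent $v'$, which has no parents and no other children. Add a parentless node $i$. This gives $d_0=O(\sqrt N)$ nodes, which we pad with isolated nodes to any chosen $d\ge d_0$.

Each core node also has all other core nodes as parents, except those it *omits*. The permitted choices are as follows.

- A variable node picks an assignment to its group. It omits the clause nodes with which it shares a false literal.
- A clause node picks one literal from each of its clauses and omits the corresponding variable nodes. Alternatively, it omits only $j$.
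- The node $j$ omits nothing. Alternatively, it omits all clause nodes and takes $i$ as an extra parent.

The last parent set has weight $2^{d^3}$. The other permitted sets have weight 1, and all remaining sets have weight 0. These tables can be written in time $2^{O(d)}$.

Call a permitted graph *full* if no two core nodes omit each other. A full graph without the edge $i\to j$ always exists, because all clause nodes may omit $j$. In a full graph with this edge, every clause node must pick literals, and all picked literals must be true. Such a graph exists if and only if the formula is satisfiable.

*The data.* Put $\eta=d^{-2}$ and $\epsilon=d^{-6}$. Let $W_0$ be the identity matrix with additional entries $\eta$ at the positions $(v,v')$, $v\in C$. Let $\mathbf 1_C$ be the indicator vector of $C$, and set
$$\Lambda_0=W_0^\top W_0+\epsilon\,\mathbf 1_C\mathbf 1_C^\top.$$
Let $Y$ be $W_0$ with the extra row $d^{-3}\mathbf 1_C^\top$. Take $\mathbf X=2d^8\,Y\Lambda_0^{-1}$, padded with zero rows to $n$ rows. Then $\mathbf X^\top\mathbf X=n\Lambda_0^{-1}$. For large $d$, the eigenvalues of $\Lambda_0$ lie in $[1/2,2]$.

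The likelihood at a precision matrix $\Lambda$, divided by its maximum, is
$$\exp\Big(-\frac n2\sum_l(\lambda_l-1-\ln\lambda_l)\Big),\tag{5}$$
where the $\lambda_l$ are the eigenvalues of $\Lambda_0^{-1/2}\Lambda\Lambda_0^{-1/2}$. Let $\ell(G)\le1$ be the mean of (5) under the prior (2).

*Full graphs fit.* For a full $G$, choose one edge between each pair of core nodes. Let $E$ have the entry $\epsilon$ at these edges, $\epsilon/2$ on the diagonal of the core, and zeros elsewhere. Then $E+E^\top=\epsilon\,\mathbf 1_C\mathbf 1_C^\top$. So $W=W_0+E$ satisfies
$$\|W^\top W-\Lambda_0\|_F\le2\eta\|E\|_F+\|E\|_F^2=O(d^{-7}).$$
The bound $O(d^{-7})$ persists if each free entry moves by at most $d^{-8}$. On this box, (5) is at least $e^{-O(d^2)}$. The box has prior probability at least $e^{-O(d^2\log d)}$. Hence $\ell(G)\ge e^{-O(d^2\log d)}$.

*Other graphs do not fit.* Suppose that $u,v\in C$ omit each other, and that every entry of $\Lambda=W^\top W$ is within $\epsilon/2$ of the entry of $\Lambda_0$. For distinct $c,a\in C$,
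$$\Lambda_{c'a}=W_{cc'}W_{ca},\qquad\Lambda_{c'c}=W_{cc'}W_{cc}.$$
The corresponding entries of $\Lambda_0$ are $0$ and $\eta$. Thus $|W_{ca}|\le W_{cc}\,\epsilon/\eta$, while $W_{cc}^2\le\Lambda_{cc}\le2$. Therefore
$$|\Lambda_{uv}|=\Big|\sum_{c\in C\setminus\{u,v\}}W_{cu}W_{cv}\Big|\le2d^{-7}<\epsilon/2.$$
This contradicts $(\Lambda_0)_{uv}=\epsilon$. So every $W$ on $G$ has $\|\Lambda-\Lambda_0\|_2\ge\epsilon/2$, and some $|\lambda_l-1|\ge\epsilon/4$. Hence $\ell(G)\le e^{-\Omega(n\epsilon^2)}=e^{-\Omega(d^4)}$.

*Conclusion.* There are at most $2^{d^2}$ graphs, and $i\rightsquigarrow j$ holds exactly when $i\to j$ is present. If the formula is satisfiable, one graph with this edge has unnormalized posterior weight at least $2^{d^3}e^{-O(d^2\log d)}$. The graphs without it have total weight at most $2^{d^2}$.

If the formula is unsatisfiable, the graphs with the edge have total weight $e^{-\Omega(d^4)}$. One graph without it has weight at least $e^{-O(d^2\log d)}$. So $p(i\rightsquigarrow j\mid D)$ is $1-o(1)$ in the first case and $o(1)$ in the second.

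For (a), take $d=d_0$. For (b), take the least $d\ge d_0$ with $t(d)\ge d_0$. Then all permitted graphs lie in $\mathcal G_{t(d)}$, and $d=o(d_0^2)=o(N)$. Either algorithm would decide satisfiability in time $2^{o(N)}$. ∎

## An Example

Linear feedback can produce independence patterns that no DAG represents (Spirtes 1995; Richardson 1996). A single loop is enough to make DAG averaging reverse a cause that lies outside the loop.

**Proposition 10.** *Let $G^*$ consist of the cycle $4\to5\to6\to4$ and the edges $1\to4$, $2\to4$, and $3\to5$. Let all weights $q_v(S)$ be positive. For almost every $W^*$, the following hold in probability as $n\to\infty$.*

*(a) Over DAGs, $p(5\rightsquigarrow3\mid D)\to1$ and $p(\theta_{35}=0\mid D)\to1$.*

*(b) Over $\mathcal G_t$ with $t\ge2$, the posterior of $\theta_{35}$ concentrates at its true, nonzero value.*

*Proof.* (a) For almost every $W^*$, conditional independence coincides with separation in the moral graph of the ancestors of the nodes involved (Spirtes 1995). So $x_1,x_2,x_3$ are independent. Any statement that involves node 4, 5, or 6 is read from the union of the cliques $\{1,2,4,6\}$, $\{3,4,5\}$, and $\{5,6\}$.

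The DAG posterior concentrates on the DAGs with the fewest edges among those whose models contain the distribution (Haughton 1988; Chickering 2002). The nine moral edges other than $\{1,2\}$ join inseparable nodes, so they occur in all such DAGs. These nine suffice: take $G_4=\{1,2\}$, $G_6=\{1,2,4\}$, $G_5=\{4,6\}$, and $G_3=\{4,5\}$.

Every optimal DAG thus has this skeleton. No separator of 1 and 2 contains 6, which forces $1\to6$. Every separator of 1 and 5 contains 6, which then forces $6\to5$. Every separator of 6 and 3 contains 5, which forces $5\to3$.

(b) Count each node as its own ancestor. A covariance vanishes throughout a model exactly when the two nodes have no common ancestor, as small positive edge coefficients show. So in any graph equivalent to $G^*$, node 3 shares no ancestor with 1 or 2, whereas each of 4, 5, and 6 shares one with 1. Hence node 3 has no parents. It follows that $\theta_{35}=\operatorname{cov}(x_3,x_5)/\operatorname{var}(x_3)$ throughout $\mathcal E$, and Theorem 1 applies. ∎

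## Concluding Remarks

For linear Gaussian models, exact Bayesian averaging in single-exponential time does not require acyclicity. With general modular priors and polynomial sample sizes, exact sampling is possible in such time up to width $o(\sqrt d/\log d)$. Under the randomized ETH, it is impossible once the width grows faster than $\sqrt d$. Steps 1–3 of Algorithm 1 use the data only through local moments, so they also apply to independent non-Gaussian errors when those moments are available.

The results are theoretical, and we have run no experiments. The factors that depend on $t$ are large, and the signed sums need high precision, so disjoint cycles are the natural first case to implement. The prior requires the equations to have a unique solution but does not impose dynamic stability.

Three questions remain. Our lower bound uses a specially designed modular prior, and it is open whether the uniform prior is equally hard. It is also open whether Theorem 3 extends to every fixed width. Finally, the algorithm rests on the coupling term being a polynomial in the coefficients, and latent confounders would seem to need a different idea.
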